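\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,dsfont,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}

\title{Green Offloading with Long-Memory Traffic:\\ Optimal Regret--Backlog Exponents from a Learned Price Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An IoT device offloads tasks to fog nodes of unknown speed under time-averaged energy budgets. For i.i.d.\ system states, the LAGO scheme of Gao, Huang, Shao and Yang has time-averaged regret $O(1/V+\sqrt{(\log T)/T})$ with virtual queue backlog $O(V)$. We improve both regret terms at the same order of backlog, and we remove the independence assumption. Suppose that the conditional law of the state, averaged over the next $k$ slots, is within $O(k^{-\alpha})$ of a fixed law, where $\alpha\in(0,1)\setminus\{1/2\}$. Let $\beta=\min\{1,\alpha/(1-\alpha)\}$. We give one scheme, which knows neither that law nor $\alpha$, with regret $O(V^{-\beta}+T^{-\beta/2})$ at every strictly feasible budget and $O(V^{-2\beta}+T^{-\beta/2})$ at almost every such budget. The law of the state needs no regularity. For i.i.d.\ states the second bound is $O(1/V^{2}+1/\sqrt{T})$. Both powers of $V$ are optimal for each such $\alpha$, even among schemes that see the future. The optimal tradeoff therefore changes at $\alpha=1/2$.
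\end{abstract}

\begin{IEEEkeywords}
Task offloading, fog computing, bandit learning, virtual queues, long-range dependence, learning-aided control.
\end{IEEEkeywords}

\section{Introduction}

Sending a task to a fog node can shorten its latency, but it uses energy on both the device and the node. Gao, Huang, Shao and Yang \cite{gao} studied this decision when the speeds of links and nodes must be learned from completed tasks. Their scheme, LAGO, combines confidence bounds with one virtual queue per energy budget. For i.i.d.\ states and a parameter $V$, they proved a backlog bound $O(V)$ and a regret bound $O(1/V+\sqrt{(\log T)/T})$. The backlog of a node measures how far it has overspent its budget, so $V$ plays the role of a battery size.

Three difficulties arise in improving this result. The \textit{first} is the $1/V$ term. Known methods with a faster rate assume that the dual function grows at a prescribed rate around its optimum. The \textit{second} is memory in the traffic. When states are dependent, the backlog is correlated with the next state, and the usual multi-slot drift argument loses a power of $V$. The \textit{third} is that the right response to the backlog depends on both the dual function and the memory, and the device knows neither.

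\begin{table}[h]
\centering
\caption{Long-run optimality gap at backlog $O(V)$. The cited works use related but different models.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Bandit feedback & States & Further condition & Gap\\ \hline
\cite{gao}, \cite{pond} & Yes & i.i.d. & None & $V^{-1}$\\ \hline
\cite{neely07} & No & i.i.d. & Smooth optimal cost & $V^{-2}\log^{2}V$\\ \hline
\cite{huangneely}, \cite{lasdg} & No & i.i.d. & Quadratic dual growth & $V^{-2}\log^{4}V$\\ \hline
Multi-slot drift method \cite{neelybook} & No & Memory exponent $\alpha$ & None & $V^{-\alpha/(1+\alpha)}$\\ \hline
This paper & Yes & Memory exponent $\alpha$ & None & $V^{-\beta}$ (optimal)\\ \hline
This paper & Yes & Memory exponent $\alpha$ & Almost every budget & $V^{-2\beta}$ (optimal)\\ \hline
\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item[$\diamond$] \textbf{Problem Formulation:} We keep the model, feedback and regret of \cite{gao}, and replace independence by a memory condition with exponent $\alpha$. It covers i.i.d., periodic and finite Markov states, and a class of long-range dependent states.
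\item[$\diamond$] \textbf{Algorithm Design:} We propose \textit{Curve-Adaptive Green Offloading} (CAGO). It converts backlogs into energy prices through a curve whose center and width are learned from past prices. Its only tuning parameter is $V$, and its cost per slot has the same order as that of LAGO.
\item[$\diamond$] \textbf{Theoretical Analysis:} CAGO has backlog $O(V)$. Its regret is $O(V^{-\beta}+T^{-\beta/2})$ at every strictly feasible budget and $O(V^{-2\beta}+T^{-\beta/2})$ at almost every one. In the setting of \cite{gao} we may take $\beta=1$.
\item[$\diamond$] \textbf{Optimality:} A system with one fog node shows that neither power of $V$ can be improved.
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:model} and \ref{sec:problem} define the model and the problem. Section~\ref{sec:alg} describes CAGO, Section~\ref{sec:analysis} states the theorems, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

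\section{Related Work}\label{sec:related}

\textbf{Online Control:}
The drift-plus-penalty method has gap $O(1/V)$ at backlog $O(V)$ \cite{neelybook}. Berry and Gallager \cite{berry} proved a lower bound of order $1/V^{2}$ for a fading link, and Neely \cite{neely07} approached it up to logarithms with exponential Lyapunov functions. Related tradeoffs come from estimating the optimal multiplier and adding it to the scaled backlog \cite{huangneely,olac,lasdg}. For polyhedral problems with a unique multiplier, polylogarithmic backlog suffices \cite{neely07,huangneely,olac}. Kanoria and Qian \cite{kanoria} interpret nonlinear functions of the backlog as mirror maps. These works observe the cost of every action before choosing one.

\textbf{Online Learning under Constraints:}
LAGO builds on the combination of virtual queues and confidence bounds in \cite{li}. Liu, Li, Shi and Ying obtained cumulative regret $O(\sqrt T)$ with bounded violation \cite{pond}, and $\tilde O(\sqrt T)$ with eventually zero violation \cite{liu}. Both schemes use backlogs of order $\sqrt T$. Logarithmic cumulative regret is known for non-degenerate finite linear programs \cite{chen,benyahmed}. Those results assume i.i.d.\ contexts and do not address the tradeoff with backlog.

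\textbf{Learning and Control with Dependent States:}
Our memory condition is a quantitative form of a standard one; see \cite[Eq.~(19)]{huangneely}. The usual argument freezes the backlog for $k$ slots \cite{neelybook}, as does the analysis of ergodic mirror descent \cite{emd}. This gives a gap of order $k/V+k^{-\alpha}$, hence $V^{-\alpha/(1+\alpha)}$. Norros \cite{norros} found how storage needs scale with the memory of an uncontrolled self-similar input. We know of no earlier matching bounds for the controlled tradeoff under polynomial memory. Table~\ref{tab} summarizes the comparison.

We borrow several tools. Centering prices at a learned multiplier follows \cite{huangneely,olac,lasdg}, and the width of our curve is set in the manner of AdaGrad \cite{adagrad}. The confidence radius is of MOSS type \cite{moss,degenne}. Decomposing a dependent sum over dyadic time scales, and the threshold $1/2$, are familiar from martingale approximation \cite{mw,pu}. Using an earlier iterate as a comparator comes from last-iterate analysis \cite{sz}. The new step is to feed the last two estimates into each other along a learned price curve.

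\section{System Model}\label{sec:model}

\subsection{Basic Model}

The nodes are $\mathcal N=\{0,\dots,N\}$, where $0$ is the device, and $d=N+1$. Each slot $t=0,1,\dots$ has three stages.

\textbf{Stage 1:} The device observes the \textit{state} $S(t)$. It lists the accessible nodes $\mathcal N(t)\ni0$ and a set $\mathcal A(t)$ of at most $a_{\max}$ tasks. Task $i$ has size $L_i(t)\in(0,l_{\max}]$ and workload $W_i(t)\in(0,w_{\max}]$. The state also gives the energy $\eta_n(t)$ per bit sent to node $n$ and the energy $\kappa_n(t)$ per cycle on node $n$. Both are nonnegative and bounded.

\textbf{Stage 2:} The device assigns each task $i$ to a node $I_i(t)\in\mathcal N(t)$.

\textbf{Stage 3:} A task sent to node $n$ reveals its transmission time per bit and its processing time per cycle. These lie in $[0,\rho_{\max}]$ and $[0,\phi_{\max}]$ and have unknown means $\rho_n$ and $\phi_n$. The samples are i.i.d.\ over the tasks sent to a node, independent across nodes, and independent of the states. We set $\rho_0=\eta_0(t)=0$.

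The state process is exogenous. We assume that there are a law $\pi$ and constants $M\ge0$ and $\alpha\in(0,1)$ such that, almost surely,
\begin{equation}\label{memory}
\sup_{|\varphi|\le1}\Big|\sum_{\tau=t}^{t+k-1}\Big(\E[\varphi(S(\tau))\mid S(0),\dots,S(t-1)]-\int\varphi\,d\pi\Big)\Big|\le Mk^{1-\alpha}
\qquad(t\ge0,\ k\ge1).
\end{equation}
The supremum is over measurable functions and is computed from regular conditional laws. For i.i.d.\ states, \eqref{memory} holds with $M=0$. For periodic sequences and finite irreducible Markov chains, the left side is bounded, so every $\alpha$ is admissible. Appendix~\ref{app:lower} gives an example with long memory. Throughout, $\alpha\ne1/2$ and
\[
\beta=\min\{1,\alpha/(1-\alpha)\}.
\]
A process with exponent $1/2$ satisfies \eqref{memory} for every smaller exponent.

\subsection{Optimization Objectives}

\textbf{Task Latency:} Given the state and the assignment, the mean total latency in slot $t$ is
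\[
D(t)=\sum_{i\in\mathcal A(t)}\big(\rho_{I_i(t)}L_i(t)+\phi_{I_i(t)}W_i(t)\big).
\]

\textbf{Energy Consumption:} Node $n$ consumes
\[
E_n(t)=\sum_{i\in\mathcal A(t)}\kappa_n(t)W_i(t)\mathds 1\{I_i(t)=n\}+\mathds 1\{n=0\}\sum_{i\in\mathcal A(t)}\eta_{I_i(t)}(t)L_i(t),
\]
and its budget $b_n$ requires
\begin{equation}\label{constraint}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E E_n(t)\le b_n .
\end{equation}
We choose units so that $a_{\max}(l_{\max}\rho_{\max}+w_{\max}\phi_{\max})=1$, $E_n(t)\le1$ and $b_n\le1$. Then $D(t)\in[0,1]$ and $z_n(t)=E_n(t)-b_n\in[-1,1]$.

\section{Problem Formulation}\label{sec:problem}

A \textit{stationary policy} is a randomized map from states to assignments. Let $f(\bb)$ be the infimum of the mean latency under $\pi$ over stationary policies whose mean energy vector is at most $\bb$. The function $f$ is convex and nonincreasing, and it takes values in $[0,1]$ where it is finite. As in \cite[Theorem~1]{gao}, the budget is strictly feasible: it has a \textit{margin} $\epsilon\in(0,1]$, meaning that $f(\bb-\epsilon\one)<\infty$. The regret is
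\[
R(T)=\frac1T\sum_{t<T}\E D(t)-f(\bb).
\]
For i.i.d.\ states this is the regret of \cite{gao}. We also use their virtual queues,
\begin{equation}\label{queue}
Q_n(t+1)=[Q_n(t)-b_n]^++E_n(t),\qquad Q_n(0)=0.
\end{equation}
Put $q_n(t)=[Q_n(t)-b_n]^+$. Then $q_n(t+1)=[q_n(t)+z_n(t)]^+$, so $q_n(t)$ is the largest overspending of node $n$ over a window ending at $t$. The goal is to minimize $R(T)$ while keeping the backlog $O(V)$.

We write $\|\cdot\|$ for the Euclidean norm and $\one_n$ for the $n$th unit vector. The letters $C$ and $c$ denote positive constants that depend only on $N,a_{\max},\epsilon,M,\alpha$. Their values may change from line to line.

\section{Algorithm Design}\label{sec:alg}

\subsection{Online Learning with Confidence Bounds}

Let $h_n(t)$ be the number of tasks sent to node $n$ before slot $t$, and let $\bar\rho_n(t)$ and $\bar\phi_n(t)$ be the sample means. For $1\le h\le a_{\max}t$, put $\operatorname{rad}(t,h)=\sqrt{2\log(a_{\max}t/h)/h}$. The estimates are
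\begin{equation}\label{estimates}
\hat\rho_n(t)=[\bar\rho_n(t)-\rho_{\max}\operatorname{rad}(t,h_n(t))]^+,\qquad
\hat\phi_n(t)=[\bar\phi_n(t)-\phi_{\max}\operatorname{rad}(t,h_n(t))]^+ .
\end{equation}
Both are zero when $h_n(t)=0$, and we set $\operatorname{rad}(t,0)=\infty$.

\subsection{Energy Budget Guarantee with a Learned Price Curve}

Fix $V\ge1$. CAGO keeps a vector $\bp(t)\ge0$ of energy prices. For $x\ge1$, let $\langle x\rangle$ be the largest power of two not exceeding $x$. Set $\bmu(0)=0$ and $Y(0)=V^2$, and for $t\ge1$ define
\begin{equation}\label{stats}
\bmu(t)=\frac1{\langle t\rangle}\sum_{\tau<\langle t\rangle}\bp(\tau),\qquad
Y(t)=V^2+\sum_{\tau<t}y_\tau,\qquad
\sigma(t)=\sqrt{\frac{\langle Y(t)\rangle}{\langle t\rangle}},
\end{equation}
where $y_\tau=\min\{1,\|\bp(\tau)-\bmu(\tau)\|^2\}$. Thus $\bmu(t)$ and $\sigma(t)$ are a mean and a spread of past prices, and they change only rarely. For $x\ge0$, the curve of node $n$ is
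\begin{equation}\label{curve}
r_{n,t}(x)=Vx+V\,\mathds 1\{t\ge V^2\}\left(\frac{x-\mu_n(t)}{\sigma(t)+|x-\mu_n(t)|}+\frac{\mu_n(t)}{\sigma(t)+\mu_n(t)}\right).
\end{equation}
It satisfies $r_{n,t}(0)=0$ and
\begin{equation}\label{curveprops}
0\le r_{n,t}(x)-Vx\le2V,\qquad
r_{n,t}'(x)=V+\frac{V\sigma(t)\,\mathds 1\{t\ge V^2\}}{(\sigma(t)+|x-\mu_n(t)|)^2}.
\end{equation}
The price $p_n(t)$ is the unique solution of $r_{n,t}(p_n(t))=q_n(t)$. Each task goes to a node
\begin{equation}\label{rule}
I_i(t)\in\arg\min_{n\in\mathcal N(t)}\big(\hat\phi_n(t)+p_n(t)\kappa_n(t)\big)W_i(t)+\big(\hat\rho_n(t)+p_0(t)\eta_n(t)\big)L_i(t),
\end{equation}
with ties broken by index. This rule minimizes $\hat D(t)+\bp(t)^\top\bz(t)$, where $\hat D(t)\in[0,1]$ is the latency computed from \eqref{estimates}.

\begin{algorithm}[h]
\caption{Curve-Adaptive Green Offloading (CAGO)}
\begin{algorithmic}[1]
\For{$t=0,1,\dots$}
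\State \textbf{Online learning:} compute the estimates \eqref{estimates}.
\State \textbf{Pricing:} form the curves \eqref{curve} and solve $r_{n,t}(p_n(t))=q_n(t)$ for every $n\in\mathcal N$.
\State \textbf{Task offloading:} observe $S(t)$ and assign the tasks by \eqref{rule}.
\State \textbf{Update:} record the samples, and update all queues \eqref{queue} and the statistics \eqref{stats}.
\EndFor
\end{algorithmic}
\end{algorithm}

\textit{Remark 1:} LAGO uses the price $Q_n(t)/V$. One unit of backlog moves that price by $1/V$, which is the origin of its $1/V$ regret term. The curve \eqref{curve} spends up to $2V$ additional backlog near the mean price. There, one unit of backlog moves the price by only about $\sigma(t)/V$.

Each price is the root of an equation of degree at most two. CAGO therefore takes $O(Na_{\max})$ operations per slot and stores $O(N)$ numbers.

\section{Theoretical Analysis}\label{sec:analysis}

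\subsection{Energy Consumption Bound}

\begin{theorem}\label{thm:queue}
Assume \eqref{memory}, and let $\bb$ have margin $\epsilon$. Under CAGO, for all $V\ge1$ and $t\ge0$,
\[
\E e^{c\|\boldsymbol Q(t)\|}\le e^{CV}.
\]
In particular, $\sum_n\E Q_n(t)\le CV$ for every $t$, and the constraints \eqref{constraint} hold.
\end{theorem}

Whatever curve has been learned, each price is within $2$ of $q_n(t)/V$. A quadratic drift argument therefore still applies. Appendix~\ref{app:queue} gives the proof.

\subsection{Regret Bound}

The regret depends on the curvature of $f$ near $\bb$, at scales above $V^{-\beta}$. Define
\begin{equation}\label{curvature}
\psi(s)=\max_n\big[f(\bb+s\one_n)+f(\bb-s\one_n)-2f(\bb)\big],\qquad
K_V=1+\sup_{0<s\le\epsilon/2}\frac{\psi(s)}{s^2+V^{-2\beta}}.
\end{equation}

\begin{theorem}\label{thm:regret}
Assume \eqref{memory}, and let $\bb$ have margin $\epsilon$. Under CAGO, for all $V\ge1$ and $T\ge1$,
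\begin{equation}\label{main}
R(T)\le C\big(K_VV^{-2\beta}+T^{-\beta/2}\big).
\end{equation}
Moreover, for every law $\pi$ and all means $\rho_n,\phi_n$:
\begin{enumerate}
\item[(i)] $K_V\le CV^{\beta}$. Hence $R(T)\le C(V^{-\beta}+T^{-\beta/2})$.
\item[(ii)] For $y>0$, the budgets in $(0,1]^d$ that have margin $\epsilon$ and satisfy $\sup_VK_V>1+y$ form a set of Lebesgue measure at most $C/y$. Hence almost every strictly feasible $\bb$ has a constant $C_{\bb}$, independent of $V$ and $T$, such that
\[
R(T)\le C_{\bb}\big(V^{-2\beta}+T^{-\beta/2}\big).
\]
\end{enumerate}
\end{theorem}

The main error in the proof is the correlation between prices and states. We bound it by the displacements of the price over $1,2,4,\dots$ slots. We then bound each displacement by the same error and by the step sizes along the curve. The resulting inequality leaves a cost proportional to the spread of the prices. The dual suboptimality of those prices enters the regret with a negative sign and offsets most of this cost. Appendix~\ref{app:regret} gives the proof.

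\textit{Remark 2:} For i.i.d.\ states take $M=0$ and $\alpha=3/4$. Theorem~2 of \cite{gao} then improves to $O(1/V+1/\sqrt T)$ at every strictly feasible budget, and to $O(1/V^2+1/\sqrt T)$ at almost every one. Unlike theirs, our regret constants depend on $\epsilon$. The order $1/\sqrt T$ in \eqref{main} cannot be lowered, since the model with slack budgets contains the two-armed bandit \cite{auer}.

\textit{Remark 3:} If a horizon $T\ge16/\epsilon^2$ is known, run CAGO with budget $\bb-T^{-1/2}\one$, which has margin $\epsilon/2$. By convexity, this raises each relevant value of $f$ by at most $CT^{-1/2}$. So $f(\bb)$ and $K_VV^{-2\beta}$ rise by at most $CT^{-1/2}$, and \eqref{main} still holds for the original budget. Theorem~\ref{thm:queue} gives $\sum_{t<T}\E[E_n(t)-b_n]\le CV-\sqrt T$. For i.i.d.\ states and almost every budget, $V=T^{1/4}$ thus yields cumulative regret $O(\sqrt T)$ and, for large $T$, no expected violation. The backlog is $O(T^{1/4})$, compared with $O(\sqrt T)$ in \cite{pond,liu}.

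\subsection{Lower Bound}

For any scheme, let $\bar Q=\limsup_{T}T^{-1}\sum_{t<T}\sum_n\E Q_n(t)$, with $Q_n$ defined by \eqref{queue}.

\begin{theorem}\label{thm:lower}
For each $\alpha\in(0,1)\setminus\{1/2\}$ there is a system with $N=1$ and a stationary state process satisfying \eqref{memory} that has the following property. Let $b_0=1$ and $0<b_1\le1/4$. Every scheme with $\bar Q<\infty$, even one that knows the means and the whole state sequence, satisfies
\[
\limsup_{T\to\infty}R(T)\ge
\begin{cases}
c\,(1+\bar Q)^{-2\beta},&b_1<1/4,\\
c\,(1+\bar Q)^{-\beta},&b_1=1/4,
\end{cases}
\]
where $c>0$ depends only on $\alpha$ and $b_1$. For $\alpha>1/2$ the states are i.i.d.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, applies weak duality on windows over which the traffic fluctuates by more than the backlog.

\textit{Remark 4:} The exponent $2\beta$ is thus optimal on an interval of values of $b_1$, and the exceptional budgets in Theorem~\ref{thm:regret}(ii) do occur. Memory with $\alpha>1/2$ leaves the i.i.d.\ exponents unchanged, while memory with $\alpha<1/2$ lowers them. Particular systems, such as non-degenerate polyhedral ones, can have faster tradeoffs.

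\section{Conclusion}\label{sec:conclusion}

Learning the center and width of the price curve gives the optimal regret--backlog exponents for offloading under bandit feedback and polynomial memory. The scheme needs no knowledge of the memory or of the dual function. We have not determined the logarithmic factors at $\alpha=1/2$, and we do not claim that the term $T^{-\beta/2}$ is optimal when $\alpha<1/2$. Condition \eqref{memory} is an almost sure bound, so it does not cover on--off sources with heavy-tailed periods.

\appendices

\section{Proof of Theorem \ref{thm:queue}}\label{app:queue}

Draw the sample sequences of all nodes in advance. Let $\F_t$ be generated by these sequences and by $S(0),\dots,S(t-1)$. Both $\bq(t)$ and $\bp(t)$ are $\F_t$-measurable. The samples are independent of the states, so \eqref{memory} also holds conditionally on $\F_t$. Since it is uniform in $\varphi$, it applies to test functions that depend on $\F_t$.

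Take a stationary policy with mean energy at most $\bb-\epsilon\one$, and let $\bz^\circ(S)$ be its mean value of $\bz$ in state $S$. By \eqref{rule} and $\hat D\in[0,1]$, we have $\bp(t)^\top(\bz(t)-\bz^\circ(S(t)))\le1$. By \eqref{curveprops}, $0\le q_n(t)-Vp_n(t)\le2V$. Hence
\[
\bq(t)^\top\bz(t)\le\bq(t)^\top\bz^\circ(S(t))+(1+2d)V,
\]
and so
\[
\|\bq(t+1)\|^2\le\|\bq(t)\|^2+2\bq(t)^\top\bz^\circ(S(t))+CV.
\]
Fix the least integer $k\ge1$ with $Mk^{-\alpha}\le\epsilon/2$, and sum this inequality over $k$ slots. Replacing $\bq(\tau)$ by $\bq(t)$ in the inner products costs at most $2dk^2$. Then \eqref{memory} gives, with a constant $C_1\ge1$,
\[
\E[\|\bq(t+k)\|^2\mid\F_t]\le\|\bq(t)\|^2-k\epsilon\|\bq(t)\|_1+C_1V.
\]
If $\|\bq(t)\|\ge2C_1V/\epsilon$, the right side is at most $(\|\bq(t)\|-\epsilon/4)^2$. By Jensen's inequality, the increment $\|\bq(t+k)\|-\|\bq(t)\|$ then has conditional mean at most $-\epsilon/4$. Its absolute value never exceeds $k\sqrt d$.

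As in \cite{hajek}, take $c=\epsilon/(8dk^2)$ and use $e^x\le1+x+x^2$ for $|x|\le1$. Treating large and small $\|\bq(t)\|$ separately, we get
\[
\E e^{c\|\bq(t+k)\|}\le(1-c\epsilon/8)\,\E e^{c\|\bq(t)\|}+e^{CV}.
\]
Iterate this from the first $k$ slots, and use $Q_n\le q_n+1$ and $V\ge1$. This proves the exponential bound. The bound on the mean follows from Jensen's inequality. Finally, $\sum_{t<T}z_n(t)\le Q_n(T)$ gives \eqref{constraint}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}

For $\bx\ge0$, let $\ell(S,\bx)$ be the minimum of $D+\bx^\top\bz$ over the assignments in state $S$. It is $1$-Lipschitz in $\bx$ for the norm $\|\cdot\|_1$. Put
\[
\ell_t(\bx)=\ell(S(t),\bx),\qquad g(\bx)=\int\ell(S,\bx)\,d\pi(S),\qquad\Delta(\bx)=f(\bb)-g(\bx).
\]
The mean latency--energy vectors of stationary policies form a convex set, and $\bb$ is strictly feasible. Convex duality therefore gives $\Delta\ge0$ and a multiplier $\bl\ge0$ with $\Delta(\bl)=0$. Since $0\le g(\bl)\le1-\epsilon\|\bl\|_1$, we have $\|\bl\|_1\le1/\epsilon$.

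Theorem~\ref{thm:queue} and $V\bp(t)\le\bq(t)$ give $\E e^{cV\|\bp(t)\|}\le e^{CV}$. Also $x^2\mathds 1\{x>\Lambda\}\le Ce^{cVx-cV\Lambda/2}$ for $x,\Lambda\ge0$. So for a large enough constant $\Lambda\ge1/\epsilon$, the variable $\chi_t=\|\bp(t)\|^2\mathds 1\{\|\bp(t)\|>\Lambda\}$ satisfies
\begin{equation}\label{tail}
\|\bp(t)\|\le\Lambda+\chi_t,\qquad\E\chi_t\le Ce^{-V}\le CV^{-3}.
\end{equation}

Fix $T$, and write $\nu=V^{-\beta}$ and $K=K_V$. The \textit{step size} in slot $t$ is $\gamma_t=\max_n1/r_{n,t}'(p_n(t))$. Define
\begin{gather*}
X=\sum_{t<T}\E\Delta(\bp(t)),\qquad U=\sum_{t<T}\E\|\bp(t)-\bl\|^2,\qquad H=\sum_{t\le T}\E\gamma_t,\\
\cE=T^{1-\beta/2}+\nu^2T,\qquad P=\nu\sqrt{TU}+\cE.
\end{gather*}
Since $\beta\le\min\{1,2\alpha\}$, we have $V\nu\ge1$, and each of $\sqrt T$, $T^{1-\alpha}$ and $T/V^2$ is at most $\cE$. Let $\iota_t=1$ if some curve changes between slots $t$ and $t+1$, and $\iota_t=0$ otherwise. Put $J=\sum_{t<T}\iota_t$.

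\subsection{Upper Bound of the Learning Loss}

The learning loss in slot $t$ is $e_t=D(t)+\bp(t)^\top\bz(t)-\ell_t(\bp(t))\ge0$.

\begin{lemma}\label{lem:learn}
$\sum_{t<T}\E e_t\le C\sqrt T$.
\end{lemma}
\begin{IEEEproof}
Write $a=a_{\max}$ and rescale each sample sequence to $[0,1]$. For one sequence, let $\Sigma_h$ be the centered sum of its first $h$ terms. Hoeffding's maximal inequality states that $\Pr(\max_{h\le k}|\Sigma_h|>x)\le2e^{-2x^2/k}$.

Fix $t\ge1$ and an integer $j\ge0$, and let $k=2^{-j}at$. For $k/2<h\le k$ we have $h\operatorname{rad}(t,h)\ge\sqrt{kj\log2}$. So for $x>0$,
\[
\Pr\big(|\Sigma_h|/h>\operatorname{rad}(t,h)+x\text{ for some }h\in(k/2,k]\big)\le2\cdot4^{-j}e^{-kx^2/2}.
\]
Let $\Xi_t$ be the maximum of $[|\Sigma_h|/h-\operatorname{rad}(t,h)]^+$ over $1\le h\le at$ and over the at most $2d$ sequences, and let $\Xi_0=0$. Integrating the last bound against $2x\,dx$ and summing over $j$ gives $\E\Xi_t^2\le16d/(at)$.

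Each rescaled estimate of node $n$ exceeds its mean by at most $\Xi_t$. It falls below its mean by at most $\Xi_t+\min\{1,2\operatorname{rad}(t,h_n(t))\}$. Comparing \eqref{rule} with an assignment that attains $\ell_t(\bp(t))$ gives
\[
e_t\le2\Xi_t+\frac1a\sum_{i\in\mathcal A(t)}\min\{1,2\operatorname{rad}(t,h_{I_i(t)}(t))\}.
\]
When a node receives its $j$th task, its count at the start of that slot is at least $j-a$. For $j>2a$ the radius is therefore at most $2\sqrt{\log(2aT/j)/j}$. Hence
\[
\sum_{t<T}\E e_t\le2\sum_{t=1}^{T}\sqrt{\frac{16d}{at}}+2d+\frac{4d}a\int_0^{aT}\sqrt{\frac{\log(2aT/x)}x}\,dx\le C\sqrt T.
\]
\end{IEEEproof}

\subsection{Upper Bounds of the Step Sizes and the Price Spread}

\begin{lemma}\label{lem:step}
On every sample path, $J\le C\sqrt T/V$. Moreover, $H\le V\nu H\le CP$.
\end{lemma}
\begin{IEEEproof}
If $T<V^2$, then $J=0$ and $H=(T+1)/V$. Hence $V\nu H\le2\nu T\le2T^{1-\beta/2}$.

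Now let $T\ge V^2$. After the second term of \eqref{curve} is switched on, a curve changes only when $\langle t\rangle$ or $\langle Y(t)\rangle$ changes. In this period both $t$ and $Y(t)$ are nondecreasing and lie in $[V^2,2T]$. Thus $J\le5+2\log_2(T/V^2)\le C\sqrt T/V$.

For $t\ge V^2$, \eqref{curveprops} gives
\[
V\gamma_t\le2\big(\sigma(t)+y_t/\sigma(t)\big).
\]
Here we use the second term of $r'_{n,t}$ if $y_t<1$, and the first term if $y_t=1$. Next, $\sigma(t)^2$ is within a factor $2$ of $Y(t)/t$. Since $Y(t+1)\le2Y(t)$, we also have $y_t/\sqrt{Y(t)}\le3(\sqrt{Y(t+1)}-\sqrt{Y(t)})$. Summing gives $\sum_{V^2\le t\le T}V\gamma_t\le C\sqrt{TY(T)}$. The slots $t<V^2$ add at most $2V^2\le2\sqrt{TY(T)}$.

For $t\ge1$ we have $\|\bmu(t)-\bl\|\le(2/t)\sum_{\tau<t}\|\bp(\tau)-\bl\|$. Hardy's inequality states that $\sum_{t\ge1}(t^{-1}\sum_{\tau<t}x_\tau)^2\le4\sum_{\tau\ge0}x_\tau^2$. Together with $y_0=0$, it gives
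\[
Y(T)\le V^2+34\sum_{t<T}\|\bp(t)-\bl\|^2.
\]
By Jensen's inequality, $VH\le C\sqrt{T(V^2+U)}$. Finally, $\nu V\sqrt T=V^{1-\beta}\sqrt T\le T^{1-\beta/2}$.
\end{IEEEproof}

\begin{lemma}\label{lem:spread}
$U\le CK(X+K\nu^2T)$.
\end{lemma}
\begin{IEEEproof}
For $\bx\ge0$ and $0<|s|\le\epsilon/2$, weak duality gives
\[
g(\bx)\le f(\bb+s\one_n)+sx_n,\qquad f(\bb)=g(\bl)\le f(\bb-s\one_n)-s\lambda_n.
\]
Add these inequalities and choose the sign of $s$. With $\delta=|x_n-\lambda_n|$, we obtain
\[
\Delta(\bx)\ge s\delta-\psi(s)\ge s\delta-K(s^2+\nu^2)\qquad(0\le s\le\epsilon/2).
\]
If $\|\bx\|\le\Lambda$, then $\delta\le\Lambda$. We may then take $s=\epsilon\delta/(2\Lambda K)$, for which $Ks\le\delta/2$. This gives $\delta^2\le(4\Lambda K/\epsilon)(\Delta(\bx)+K\nu^2)$. Therefore
\[
\|\bp(t)-\bl\|^2\le CK\big(\Delta(\bp(t))+K\nu^2\big)+4\chi_t.
\]
Sum over $t$ and use \eqref{tail}.
\end{IEEEproof}

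\subsection{Upper Bound of the Memory Error}

Define the centered function
\[
\xi_t(\bx)=\ell_t(\bx)-\ell_t(\bl)+\Delta(\bx).
\]
Set $\bp(s)=\bl$ for $s<0$, and note that $\xi_t(\bl)=0$. For $k\ge1$ and $0\le T'\le T$, let
\[
G_k(T')=\frac1k\sum_{t=0}^{T'-1}\sum_{j=0}^{k-1}\E\xi_t(\bp(t-j)),\qquad
A_k=\sum_{s=0}^{T-k}\E\|\bp(s+k)-\bp(s)\|_1,
\]
with $A_k=0$ for $k>T$. The memory error is $G_1(T)$.

Let $m$ be the power of two in $[V^{\beta/\alpha},2V^{\beta/\alpha})$. From now on, sums over $k$ run over the powers of two $1,2,4,\dots$. We have
\begin{equation}\label{scales}
m^{-\alpha}\le\nu,\qquad\sum_{k<m}k^{1-\alpha}\le CV,\qquad\Big(\sum_{k<m}k^{1/2-\alpha}\Big)^2\le CV\nu.
\end{equation}
Indeed, $m^{1-\alpha}\le2V$ because $\beta\le\alpha/(1-\alpha)$. If $\alpha<1/2$, the last square is at most $Cm^{1-2\alpha}\le CV\nu$. If $\alpha>1/2$, the last series converges and $V\nu=1$. Put
\[
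Z=P+\sum_{k<m}k^{-\alpha}A_k .
\]

\begin{lemma}\label{lem:chain}
$|G_k(T')|\le CZ$ for every power of two $k\le m$ and every $T'\le T$.
\end{lemma}
\begin{IEEEproof}
The difference $\xi_t(\bx)-\xi_t(\bx')$ is a function of $S(t)$ bounded by $\|\bx-\bx'\|_1$, minus its mean under $\pi$. So for $\F_s$-measurable $\bx,\bx'$ and $s\le s'\le s+k$, \eqref{memory} gives
\begin{equation}\label{block}
\Big|\sum_{t=s}^{s'-1}\E[\xi_t(\bx)-\xi_t(\bx')]\Big|\le Mk^{1-\alpha}\E\|\bx-\bx'\|_1.
\end{equation}
Substituting $s=t-j$ in the definition of $G_k$, we find
\[
G_k(T')-G_{2k}(T')=\frac1{2k}\sum_{s=0}^{T'-1}\ \sum_{t=s}^{\min\{s+k,T'\}-1}\E\big[\xi_t(\bp(s))-\xi_t(\bp(s-k))\big].
\]
Apply \eqref{block} to each inner sum. For $s<k$, use $\E\|\bp(s)-\bl\|_1\le C$, which follows from \eqref{tail}. This gives
\[
|G_k(T')-G_{2k}(T')|\le Ck^{-\alpha}\big(A_k+\min\{k,T\}\big).
\]
In the same way, \eqref{block} with $\bx'=\bl$ gives
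\[
|G_m(T')|\le Mm^{-\alpha}\sum_{s=0}^{T-1}\E\|\bp(s)-\bl\|_1\le C\nu\sqrt{TU}.
\]
Telescope from $k$ to $m$, and use $\sum_kk^{-\alpha}\min\{k,T\}\le CT^{1-\alpha}\le C\cE$.
\end{IEEEproof}

\subsection{Upper Bound of the Price Displacements}

For $\bu\ge0$, define
\[
\Phi_t(\bu)=\sum_n\int_0^{u_n}r_{n,t}(x)\,dx,\qquad
B_t(\bu)=\sum_n\int_{p_n(t)}^{u_n}\big(r_{n,t}(x)-q_n(t)\big)\,dx\ge0.
\]
Then $B_t(\bp(t))=0$. Also $B_t(\bu)=\Phi_t(\bu)-\bq(t)^\top\bu+\Phi_t^*$, where $\Phi_t^*=\max_{\bx\ge0}[\bq(t)^\top\bx-\Phi_t(\bx)]$ is attained at $\bp(t)$.

Since $p_n(t+1)=0$ whenever $q_n(t+1)=0$, we have $\bq(t+1)^\top\bp(t+1)=(\bq(t)+\bz(t))^\top\bp(t+1)$. Testing the maximum in $\Phi_t^*$ at $\bp(t+1)$ therefore gives
\[
\Phi_{t+1}^*-\Phi_t^*\le\bp(t+1)^\top\bz(t)-(\Phi_{t+1}-\Phi_t)(\bp(t+1)).
\]
Moreover, $\bq(t+1)\ge\bq(t)+\bz(t)$, and $|r_{n,t+1}-r_{n,t}|\le2V\iota_t$ by \eqref{curveprops}. Hence, on every sample path,
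\begin{equation}\label{onestep}
B_{t+1}(\bu)-B_t(\bu)\le(\bp(t)-\bu)^\top\bz(t)+\|\bp(t+1)-\bp(t)\|_1+2V\iota_t\|\bp(t+1)-\bu\|_1.
\end{equation}

\begin{lemma}\label{lem:move}
$A_1\le CP$, and for every power of two $k\le m$,
\[
A_k\le C\sqrt{kH(X+Z)}+C\big(k\sqrt T/V+\cE\big).
\]
\end{lemma}
\begin{IEEEproof}
We may assume $k\le T$. Call $s\in\{0,\dots,T-k\}$ \textit{regular} if $\iota_t=0$ for $s\le t<s+k$. At most $kJ$ indices are not regular. By \eqref{tail} and Lemma~\ref{lem:step}, they contribute at most $C(k\sqrt T/V+\cE)$ to $A_k$.

Let $s$ be regular. The function $1/r'_{n,s}(x)$ is nondecreasing in $|x-\mu_n(s)|$. Between $p_n(s)$ and $p_n(s+k)$ it is therefore at most $\gamma_s+\gamma_{s+k}$. Since $|q_n(s+1)-q_n(s)|\le1$, the case $k=1$ gives $A_1\le2dH+C\cE\le CP$. For general $k$, the definition of $B_{s+k}$ gives
\begin{equation}\label{strong}
\|\bp(s+k)-\bp(s)\|_1^2\le2d(\gamma_s+\gamma_{s+k})B_{s+k}(\bp(s)).
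\end{equation}

To bound the last factor, we use all indices $0\le s<T$, regular or not. Write $s^+=\min\{s+k,T\}$. Since $D(t)+\bp(s)^\top\bz(t)\ge\ell_t(\bp(s))$ and $\Delta\ge0$,
\begin{align*}
(\bp(t)-\bp(s))^\top\bz(t)&\le e_t+\ell_t(\bp(t))-\ell_t(\bp(s))\\
&\le e_t+\Delta(\bp(s))+\xi_t(\bp(t))-\xi_t(\bp(s)).
\end{align*}
Insert this into \eqref{onestep} with $\bu=\bp(s)$, and sum over $s\le t<s^+$ and then over $s$. Each window has at most $k$ slots, and each slot lies in at most $k$ windows. Using \eqref{tail} for the last term of \eqref{onestep}, we get
\begin{align*}
\frac1k\sum_{s=0}^{T-1}\E B_{s^+}(\bp(s))\le{}&\sum_{t<T}\E e_t+X+\frac1k\sum_{s=0}^{T-1}\big[G_1(s^+)-G_1(s)\big]-G_k(T)\\
&+A_1+CV\,\E\Big[J+\sum_{t\le T}\chi_t\Big].
\end{align*}
The sum involving $G_1$ telescopes to $kG_1(T)-\sum_{s=0}^{k-1}G_1(s)$. By Lemma~\ref{lem:chain}, the terms involving $G_1$ and $G_k$ total at most $CZ$. By Lemmas~\ref{lem:learn} and \ref{lem:step} and by \eqref{tail}, the first term and the second line total at most $CP\le CZ$. Thus
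\[
\sum_{s=0}^{T-k}\E B_{s+k}(\bp(s))\le Ck(X+Z).
\]
By \eqref{strong} and the Cauchy--Schwarz inequality, the regular indices contribute at most $C\sqrt{kH(X+Z)}$ to $A_k$.
\end{IEEEproof}

\subsection{Upper Bound of Regret}

Insert Lemma~\ref{lem:move} into the definition of $Z$. By \eqref{scales} and Lemma~\ref{lem:step},
\[
Z\le C\sqrt{V\nu H(X+Z)}+CP\le C\sqrt{P(X+Z)}+CP.
\]
Since $Z$ is finite, this implies
\begin{equation}\label{Zbound}
Z\le C\big(\sqrt{PX}+P\big).
\end{equation}
Next, sum \eqref{onestep} over $t<T$ with $\bu=0=\bp(0)$. As $B_0(0)=0\le B_T(0)$,
\[
-\sum_{t<T}\E[\bp(t)^\top\bz(t)]\le A_1+CV\,\E\Big[J+\sum_{t\le T}\chi_t\Big]\le CP.
\]
By the definitions of $e_t$ and $\xi_t$,
\[
D(t)=\ell_t(\bl)-\Delta(\bp(t))+\xi_t(\bp(t))+e_t-\bp(t)^\top\bz(t).
\]
Since $|\ell_t(\bl)|\le1+1/\epsilon$, \eqref{memory} gives $\sum_{t<T}\E\ell_t(\bl)\le Tf(\bb)+CT^{1-\alpha}$. Combining these facts with Lemmas~\ref{lem:learn} and \ref{lem:chain} and with \eqref{Zbound},
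\[
TR(T)\le-X+C\big(\sqrt{PX}+P\big)\le-X/2+CP.
\]
By Lemma~\ref{lem:spread}, $P\le C\sqrt{K\nu^2T(X+K\nu^2T)}+\cE$. The arithmetic--geometric mean inequality now gives
\[
TR(T)\le C\big(K\nu^2T+\cE\big)\le C\big(K\nu^2T+T^{1-\beta/2}\big),
\]
which is \eqref{main}.

\subsection{Upper Bound of $K_V$}

Since $f$ is convex and nonincreasing, with $f(\bb)\ge0$ and $f(\bb-\epsilon\one_n)\le1$,
\[
\psi(s)\le\max_n[f(\bb-s\one_n)-f(\bb)]\le s/\epsilon .
\]
Hence $K_V\le1+V^{\beta}/(2\epsilon)$, which proves (i).

For (ii), fix $n$ and all budgets except $b_n$. The values of $b_n$ for which $\bb$ has margin $\epsilon$ form a half-line or the empty set. In the first case let $b_*$ be its left endpoint. As a function of $b_n$, $f$ is convex, nonincreasing and $[0,1]$-valued on $(b_*-\epsilon,\infty)$. Its slopes on $(b_*-\epsilon/2,\infty)$ therefore lie in $[-2/\epsilon,0]$. Its second derivative there is a measure $\vartheta$ of total mass at most $2/\epsilon$. For $b_n\ge b_*$ and $s\le\epsilon/2$,
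\[
f(\bb+s\one_n)+f(\bb-s\one_n)-2f(\bb)=\int[s-|x-b_n|]^+d\vartheta(x)\le s\,\vartheta((b_n-s,b_n+s)).
\]
The Hardy--Littlewood maximal inequality states that $\{x:\sup_{s>0}\vartheta((x-s,x+s))/s>y\}$ has length at most $6\vartheta(\mathbb R)/y$. Integrate over the other budgets and sum over $n$. The set where $\sup_{0<s\le\epsilon/2}\psi(s)/s^2>y$ then has measure at most $12d/(\epsilon y)$. This proves the measure bound. Letting $y\to\infty$ and taking the union over $\epsilon=1,1/2,1/3,\dots$ proves the last claim. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Construction of the System}

One task with $L=W=1$ arrives in each slot. The speeds are deterministic, with $\phi_0=3/4$ and $\phi_1=\rho_1=1/8$, so offloading lowers the latency by $1/2$. The device uses no energy. The coefficients $\kappa_1(t)$ are i.i.d.\ and uniform on $[0,1]$. The fog node is accessible when $\omega(t)=1$, where $\omega$ is a stationary binary process with mean $1/2$, independent of $\kappa_1$. Let $\pi$ be the stationary law of the state.

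Put $\alpha'=\min\{\alpha,1/2\}$, so that $\beta=\alpha'/(1-\alpha')$. Let $\bar\omega$ be the average of $\omega$ over a window of $m$ slots. We choose $\omega$ so that \eqref{memory} holds and, for some $c_1\in(0,1)$,
\begin{equation}\label{fluct}
\E[1/2-\bar\omega]^+=\tfrac12\E|\bar\omega-1/2|\ge c_1m^{-\alpha'}\qquad\text{for every power of two }m.
\end{equation}

For $\alpha>1/2$, take independent fair bits. A sum of $m$ independent signs has mean absolute value at least $\sqrt{m/3}$, so \eqref{fluct} holds with $c_1=1/7$.

For $\alpha<1/2$, let $\zeta_0,\zeta_1,\dots$ be independent stationary Markov chains on $\{-1,1\}$. In each slot, $\zeta_j$ is redrawn uniformly with probability $2^{-j}$ and is otherwise unchanged. Given these chains, let the bits $\omega(t)$ be independent, with
\[
\Pr(\omega(t)=1\mid\zeta)=\frac12+c_0\sum_{j\ge0}2^{-j\alpha}\zeta_j(t),\qquad c_0=\frac{1-2^{-\alpha}}2.
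\]
We have $\E[\zeta_j(t+i)\mid\zeta_j(t)]=(1-2^{-j})^i\zeta_j(t)$. By the Markov property, the left side of \eqref{memory} is at most
\[
2c_0\sum_{j\ge0}2^{-j\alpha}\min\{k,2^j\}\le Mk^{1-\alpha},
\]
where $M$ depends only on $\alpha$. For $m=2^j$, condition on the value of $\zeta_j$ at the start of the window. Jensen's inequality gives
\[
\E|\bar\omega-1/2|\ge c_0m^{-\alpha}\cdot\frac1m\sum_{i<m}(1-1/m)^i\ge c_0m^{-\alpha}/2.
\]
So \eqref{fluct} holds with $c_1=c_0/4$.

\subsection{Lower Bound of Regret}

Put price $0$ on the device and price $x\ge0$ on the fog node. In the notation of Appendix~\ref{app:regret},
\[
\ell_t(x)=\tfrac34-\omega(t)[\tfrac12-x\kappa_1(t)]^+-b_1x,\qquad g(x)=\tfrac34-\tfrac12\Psi(x)-b_1x,
\]
where $\Psi(x)=(1-x)/2$ for $x\le1/2$ and $\Psi(x)=1/(8x)$ for $x\ge1/2$. The function $\Psi$ is convex, and $\Psi'$ is $2$-Lipschitz. At $\lambda=1/(4\sqrt{b_1})\ge1/2$ we have $\Psi'(\lambda)=-2b_1$, so $\lambda$ maximizes $g$. For $0\le u\le1/2$ it follows that
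\begin{equation}\label{example}
\Psi(\lambda-u)-\Psi(\lambda)\ge2b_1u,\qquad\Delta(\lambda-u)\le u^2/2.
\end{equation}
If $b_1=1/4$, then $\Delta(\lambda-u)=0$.

Consider the window $s\le t<s+m$. Let $x=\lambda-u$ if $\bar\omega<1/2$, and $x=\lambda$ otherwise. Every assignment satisfies $D(t)\ge\ell_t(x)-xz_1(t)$. The sum of $z_1(t)$ over the window is at most $Q_1(s+m)-Q_1(s)$. So on every sample path,
\[
\sum_{t=s}^{s+m-1}D(t)\ge\sum_{t=s}^{s+m-1}\ell_t(x)-\lambda\big(Q_1(s+m)-Q_1(s)\big)-uQ_1(s).
\]
The pair $(x,\omega)$ is independent of $\kappa_1$, and $\E\bar\omega=1/2$. By \eqref{fluct} and \eqref{example},
\begin{align*}
\frac1m\sum_{t=s}^{s+m-1}\E\ell_t(x)&=\E\big[g(x)+(\tfrac12-\bar\omega)(\Psi(x)-\Psi(\lambda))\big]\\
&\ge f(\bb)-\Delta(\lambda-u)+2b_1c_1um^{-\alpha'}.
\end{align*}
Average over $0\le s<T$. Because $\bar Q<\infty$, we can let $T\to\infty$ along a sequence on which $\E Q_1(T)$ is bounded. The terms multiplied by $\lambda$ telescope, and the queue has bounded increments, so their average tends to zero. Hence
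\[
\limsup_{T\to\infty}R(T)\ge u\big(2b_1c_1m^{-\alpha'}-\bar Q/m\big)-\Delta(\lambda-u).
\]
Let $m$ be the least power of two with $b_1c_1m^{1-\alpha'}\ge1+\bar Q$, and put $\theta=b_1c_1m^{-\alpha'}$. The factor multiplying $u$ is at least $\theta$, and $c(1+\bar Q)^{-\beta}\le\theta\le1/2$. Taking $u=\theta$ gives the lower bound $\theta^2/2$. When $b_1=1/4$, taking $u=1/2$ gives $\theta/2$. \hfill$\blacksquare$

\end{document}
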